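# Continuous-Time Portfolio Selection with an Ambiguous but Persistent Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a market with deterministic interest rate and volatility, an investor sees only prices and knows three things about the path of the risk premium. Its time average lies in a convex set, its mean square is bounded below, and its Sobolev seminorm of order $\beta\in(0,1]$ is bounded above. Otherwise the premium is an arbitrary adapted process, which may react to the noise. For $\beta=1$ we find the exact long-horizon growth rates of the max–min Sharpe ratio and, for every constant relative risk aversion $\gamma\ge1$, of the max–min certainty equivalent. Both are attained by adding one exponential moving average of past returns to the minimal risk premium. For $\beta<1$ we find the exact utility rate when $1\le\gamma\le4$, and two-sided bounds for $\gamma>4$ and for the Sharpe ratio. In all these cases, learning from prices raises the rate if and only if $\beta\ge1/2$ or the roughness bound lies below an explicit constant.

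KEYWORDS: Portfolio selection, ambiguity, partial information, trend following, power utility, Sharpe ratio, Wiener–Hopf factorization.

## 1 Introduction

Optimal portfolios depend strongly on appreciation rates, which data determine very poorly. The literature has responded in two ways.

One is to give the drift a probability law and filter it, as in Lakner [10]. For an Ornstein–Uhlenbeck drift the filter is an exponential moving average of returns. This is the usual mathematical case for trend following; see [2, 4, 11]. Ambiguity aversion can be added, as in Bäuerle and MacKay [1], but a parametric description of the drift is retained.

The other is to prepare for the worst. Jin and Zhou [6] let the risk premium $\theta$ be any process with values in a convex set and adapted to the driving Brownian motion, while portfolios may depend on prices only. For expected utility and for the Sharpe ratio, they showed that the investor should act as if $\theta$ were the point $\theta^*$ of least norm. Related reductions appear in [13, 15]. Such an investor makes no attempt to learn the drift, and stays out of the market if $\theta^*=0$. Kardaras and Robertson [7] obtain robust growth without a drift model, but from knowledge of the long-run distribution of the prices themselves.

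This paper asks what the price history is worth to an investor who believes the premium to be sizeable and persistent, but has no model for it. With $m$ stocks and horizon $T$, we impose the convex constraint on the time average of $\theta$ and add

$$\int_0^T|\theta|^2dt\ge(|\theta^*|^2+ma^2)T,\qquad R(\theta)\le mL^2T .$$

Here $R$ is the squared Sobolev seminorm of order $\beta$ of the path extended by zero. The resulting set of paths is not convex, and the constraints couple all dates.

The information structure of [6] now becomes decisive. A drift that reacts to the noise can offset the trend it creates by a reversal. Campbell [3] observed, in a linear model, that persistent expected returns can coexist in this way with uncorrelated realized returns. We determine how much of the drift can be concealed:

* For $\beta=1$, we obtain exact long-horizon rates for relative risk aversion $\gamma\ge1$ and for the Sharpe ratio. An exponential moving average attains the best rate among all admissible price-based strategies. For logarithmic utility the rate is $|\theta^*|^2/2+mg$, where $g\in(0,a^2/2)$ solves $L^2g=a^2(a^2/2-g)^3$.
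* For $\beta<1$ and $1\le\gamma\le4$, we again obtain the exact rate. Whenever learning helps, a positive mixture of exponential moving averages attains it.
* For every $\beta\in(0,1]$, every $\gamma\ge1$ and the Sharpe ratio, the rate exceeds the one in [6] if and only if

$$\beta\ge\tfrac12\qquad\text{or}\qquad L^2\cos(\pi\beta)<a^2(a^2/2)^{2\beta}.$$

To our knowledge, max–min optimality of a trend-following rule has not been shown before over a nonparametric class of adapted drifts.

The closest methods come from outside finance. Ermakov [5] solved the detection problem under size and smoothness constraints for deterministic signals. No and Weissman [12] related minimax filtering to channel capacity. Our worst-case drift is modeled on the stationary form of the Schalkwijk–Kailath feedback code [14], which Kim [8] and Su, Han and Shamai [17] analyzed for channels with first-order rational spectra. The logarithmic case of our Lemma 3.2 is akin to the optimality conditions in [8]. Here we must also handle risk aversion, non-rational spectra, and constraints that hold on every path.

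Section 2 describes the market. Section 3 treats power utility, Section 4 treats the Sharpe ratio, and Section 5 concludes.

## 2 Market Setting

All prices are discounted at a deterministic interest rate. The $m$ stock prices follow

$$dS(t)=\operatorname{diag}(S(t))\,\sigma(t)\,dY(t),\qquad dY(t)=\theta(t)dt+dW(t),\quad Y(0)=0,$$

where $\sigma$ is deterministic, bounded and boundedly invertible. Observing $S$ is thus the same as observing $Y$. A *scenario* consists of a filtered probability space with measure $\mathbb P$, an $m$-dimensional Brownian motion $W$ for that filtration, and a progressively measurable $\theta$. We denote it simply by $\theta$. Unlike in [6], the filtration may be larger than that of $W$; see Remark 3.3.

Our notation is as follows.

* Functions on $[0,T]$ or $\mathbb R_+$ are extended by zero. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and $\hat f(s)=\int e^{-st}f(t)dt$.
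* The *roughness* of $f$ is $R(f)=\frac1{2\pi}\int_{\mathbb R}|\omega|^{2\beta}|\hat f(i\omega)|^2d\omega$. Hölder's inequality gives $R(f)\le\|f\|^{2-2\beta}\|f'\|^{2\beta}$.
* $\mathcal H$ is the Hilbert space of real $f\in L^2(\mathbb R_+)$ with $R(f)<\infty$. By translation, mollification and truncation, $C_c^\infty(0,\infty)$ is dense in $\mathcal H$.
* $\mathbb Q$ is Wiener measure, $\mathcal E$ is the stochastic exponential, and $H(\cdot|\cdot)$ is relative entropy.
* A *rule* is a predictable $\mathbb R^m$-valued functional $\pi$ of $Y$ on $[0,T]$ with $\|\pi\|<\infty$, $\mathbb Q$-a.s.

Fix $a,L>0$, $\beta\in(0,1]$, and a nonempty closed convex set $\mathcal K\subset\mathbb R^m$ with point of least norm $\theta^*$. We allow $\theta^*=0$.

**Assumption 2.1** *The true scenario belongs to the class $\Theta_T$ of those for which, almost surely,*

(i) $T^{-1}\int_0^T\theta\,dt\in\mathcal K$;

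(ii) $\|\theta\|^2\ge(|\theta^*|^2+ma^2)T$;

(iii) $R(\theta)\le mL^2T$.

For $\beta=1$, (iii) says that $\theta$ vanishes at $0$ and $T$ and that $\int_0^T|\theta'|^2dt\le mL^2T$. The proof of Proposition 3.2 shows that $\Theta_T$ is nonempty for large $T$. By (i) and convexity,

$$\int_0^T\theta^*\cdot\theta\,dt\ge|\theta^*|^2T. \tag{1}$$

The critical roughness $L_c$ is defined by

$$L_c^2=\frac{a^2(a^2/2)^{2\beta}}{\cos\pi\beta}\ \ \text{ if }\beta<\tfrac12,\qquad L_c=\infty\ \ \text{ if }\beta\ge\tfrac12 .$$

**Lemma 2.1** *For fixed $T$, $\|\theta\|$ is bounded by a constant on $\Theta_T$. The laws of $Y$ are equivalent to $\mathbb Q$, and their densities are bounded in $L^2(\mathbb Q)$.*

*Proof:* Since $|\hat\theta(i\omega)|^2\le T\|\theta\|^2$, the frequencies $|\omega|\le\pi/(2T)$ carry at most half of $\|\theta\|^2$. Hence $\|\theta\|^2\le2(2T/\pi)^{2\beta}R(\theta)$. The rest follows from Girsanov's theorem. *Q.E.D.*

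## 3 Expected Utility Model under Ambiguity

### 3.1 Model Formulation

Let $\gamma\ge1$. We write positive wealth processes with $X(0)=1$ as $X=\mathcal E(\gamma^{-1}\int\pi\cdot dY)$, where $\pi$ is a rule. The fractions of wealth held in the stocks are then $(\sigma^\top)^{-1}\pi/\gamma$. The robust certainty equivalent is

$$\mathrm{CE}_T=\sup_\pi\inf_{\theta\in\Theta_T}\big(\mathbb E[X(T)^{1-\gamma}]\big)^{1/(1-\gamma)},$$

with $\exp\mathbb E\log X(T)$ as the objective when $\gamma=1$.

One family of criteria covers this problem and that of Section 4. For $\varepsilon\ge0$ put

$$\Lambda_t=\int_0^t\pi\cdot dY-\frac{1-\varepsilon}2\int_0^t|\pi|^2dt',\qquad J_\varepsilon(\pi,\theta)=-\frac1\varepsilon\log\mathbb E e^{-\varepsilon\Lambda_T},\qquad J_0=\mathbb E\Lambda_T .$$

When $\varepsilon=1-1/\gamma$, we have $\Lambda=\gamma\log X$, and the certainty equivalent is $e^{J_\varepsilon/\gamma}$. For $\varepsilon=0$, $\Lambda_T^+$ is integrable by Lemma 2.1, since $\mathbb E_{\mathbb Q}e^{\Lambda_T}\le1$.

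Suppose that $\tilde{\mathbb P}\ll\mathbb P$, that $B=W-\int v\,dt$ is a $\tilde{\mathbb P}$-Brownian motion, and that $\tilde{\mathbb E}(\|\pi\|^2+\|v\|^2)<\infty$. Completing the square with $u=v+\varepsilon\pi$ gives

$$\tilde{\mathbb E}\Big[\Lambda_T+\frac{\|v\|^2}{2\varepsilon}\Big]=\frac12\tilde{\mathbb E}\Big[\|\theta\|^2-\|\theta-\pi\|^2+\frac{\|u\|^2}\varepsilon\Big],\qquad dY+\varepsilon\pi\,dt=(\theta+u)dt+dB. \tag{2}$$

Throughout, when $\varepsilon=0$ we take $\tilde{\mathbb P}=\mathbb P$ and $u=v=0$, and omit terms divided by $\varepsilon$.

### 3.2 Optimal Robust Portfolios

Complete Bernstein functions have the form $c_0+c_1s+\int\frac s{s+x}\mu(dx)$, and Stieltjes functions the form $c_0+\int\frac1{s+x}\mu(dx)$. Here $c_0,c_1\ge0$ and $\mu$ is a positive measure on $[0,\infty)$. We use two known facts.

* A nonzero function is complete Bernstein if and only if its reciprocal is Stieltjes [16, Theorem 7.3].
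* If $F\ne0$ is complete Bernstein, so is $N(s)=\exp\big(\frac1\pi\int_0^\infty\frac{s\log F(\omega^2)}{s^2+\omega^2}d\omega\big)$, and $|N(i\omega)|^2=F(\omega^2)$ [9, Section 3].

Let $b\ge0$, with $b>0$ if $\beta\ge1/2$, and let $N_b$ be this factor for $F(x)=b+x^\beta$. For example, $N_0(s)=s^\beta$, and $N_b(s)=s+\sqrt b$ when $\beta=1$.

The function $k=N_b(1)/N_b$ is Stieltjes, with $k(1)=1$ and $k(\infty)=0$. So there is a probability measure $\mu$ with

$$k(s)=\int\frac{1+x}{s+x}\mu(dx),\qquad M(s):=\frac{1-k(s)}{s-1}=\int\frac{\mu(dx)}{s+x}.$$

Set

$$\eta=M(1)=\frac{N_b'(1)}{N_b(1)}=\frac{2\beta}\pi\int_0^\infty\frac{\omega^{2\beta}\,d\omega}{(b+\omega^{2\beta})(1+\omega^2)}\in(0,1).$$

Given also $r\ge1$ and $z>0$, put $q=2r\eta$ and $p=q/(1+q)$. Define the market's kernel $h$ and the investor's kernel $\psi$ by

$$\hat h(zs)=\frac{2rk(s)}{1+s},\qquad \hat\psi(zs)=\frac{2rM(s)}{1+2rM(s)}.$$

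Since $1/\hat\psi$ is complete Bernstein, $\psi$ is completely monotone. It satisfies $\psi(0+)=2rz$ and $\int\psi\le1$. Moreover $h\in\mathcal H$, $\hat h(z)=r$, and

$$\|h\|^2=zA_0,\quad R(h)=z^{1+2\beta}A_1,\qquad A_j=\frac{4r^2N_b(1)^2}\pi\int_0^\infty\frac{\omega^{2\beta j}\,d\omega}{(b+\omega^{2\beta})(1+\omega^2)}.$$

For $\beta=1$ these formulas reduce to

$$M(s)=\frac1{s+\sqrt b},\qquad \eta=\frac1{1+\sqrt b},\qquad A_0=\frac{2r^2}{1-\eta},\qquad A_1=\frac{2r^2}\eta. \tag{3}$$

We call $(b,r,z)$ *tuned for $\varepsilon$* if

$$r(1-\varepsilon p)=1,\qquad R(h)=L^2,\qquad \|h\|\le a,\qquad b\,(a-\|h\|)=0. \tag{4}$$

For such a triple define

$$g_\varepsilon=\frac{a^2}2-zr^2(1-\varepsilon p^2)=\frac{a^2}2-zr^2+\frac{z(r-1)^2}\varepsilon. \tag{5}$$

**Lemma 3.1** *Every tuned triple has $g_\varepsilon>0$. If $\varepsilon<1$ and $L<L_c$, a tuned triple exists.*

*Proof:* Since $h$ is not a multiple of $e^{-zt}$, the Cauchy–Schwarz inequality gives $r^2=\hat h(z)^2<a^2/(2z)$. Thus $g_\varepsilon>0$.

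The first condition in (4) reads $2\eta(1-\varepsilon)r^2+(1-2\eta)r=1$. For $\varepsilon<1$ it has one positive root. This root is continuous in $b$ and lies in $[1,1/(1-\varepsilon)]$. Consider the continuous function $\Gamma(b)=A_1/A_0^{1+2\beta}$.

As $b\to\infty$, we have $\eta\to0$, $r\to1$ and $N_b(1)^2/b\to1$. Therefore $A_0\to2$ and $A_1\to\frac4\pi\int_0^\infty\frac{\omega^{2\beta}}{1+\omega^2}d\omega$. This limit is $2/\cos\pi\beta$ for $\beta<1/2$ and infinite otherwise. Hence $\Gamma(b)\to L_c^2/a^{2+4\beta}$.

As $b\to0$, $A_1$ stays bounded, and $A_0\to\infty$ if $\beta\ge1/2$. So there are two possibilities. If $\Gamma(b)=L^2/a^{2+4\beta}$ for some $b$, take $z=a^2/A_0$. Otherwise $\beta<1/2$ and $L^2/a^{2+4\beta}<\Gamma(0)$. In that case take $b=0$ and $z^{1+2\beta}=L^2/A_1$, which gives $zA_0<a^2$. *Q.E.D.*

The multipliers associated with the constraints are

$$\lambda=\frac{(1-p)\,b}{N_b(1)^2}\in[0,1),\qquad \kappa=\frac{1-p}{z^{2\beta}N_b(1)^2}.$$

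By (4) and Plancherel's theorem, $\lambda a^2+\kappa L^2=\lambda\|h\|^2+\kappa R(h)=2zr^2(1-p)$. Consequently

$$g_\varepsilon=\tfrac12(1-\lambda)a^2-\tfrac12\kappa L^2-zrp. \tag{6}$$

The next inequality is the core of the argument.

**Lemma 3.2** *Let $(b,r,z)$ be tuned for $\varepsilon$, and assume $\beta=1$ or $\varepsilon\le3/4$. On $\mathcal H\times L^2(\mathbb R_+)$ define*

$$\mathcal A(x,u)=x-\psi*(x+u),\qquad \Phi(x,u)=\lambda\|x\|^2+\kappa R(x)+\frac{\|u\|^2}\varepsilon-\|\mathcal A(x,u)\|^2 .$$

*Then $\Phi\ge0$, and*

$$\Phi(x,u)+2\langle\mathcal A(x,u),\psi\rangle-\|\psi\|^2\ge-2zrp. \tag{7}$$

*Proof:* The substitution $f(t)\mapsto zf(zt)$ reduces both claims to $z=1$. Then $\lambda+\kappa|\omega|^{2\beta}=(1-p)/|k(i\omega)|^2$.

*Step 1: $\Phi\ge0$.* By the Cauchy–Schwarz inequality at each frequency, it suffices to show $(1+q)|k|^2|1-\hat\psi|^2+\varepsilon|\hat\psi|^2\le1$ for $s=i\omega\neq0$. This is the inequality

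$$|1+2rM|^2-4\varepsilon r^2|M|^2-(1+q)|k|^2\ge0. \tag{8}$$

The function $1/M$ is complete Bernstein. Its linear coefficient is one, since $sM(s)\to1$ as $s\to\infty$. So $w=1/(1/M-s)$ is Stieltjes, and

$$M=\frac w{1+sw},\qquad k=\frac{1+w}{1+sw},\qquad w_0:=w(1)=\frac q{2r-q}.$$

At $s=i\omega$ write $w_1=\operatorname{Re}w$ and $w_2=\operatorname{Re}(sw)$. For $x\ge0$,

$$\operatorname{Re}\frac{1+i\omega}{x+i\omega}=\frac{x+\omega^2}{x^2+\omega^2}\ge\frac1{1+x}.$$

The Stieltjes representation of $w$ therefore gives $w_1+w_2\ge w_0$.

Multiplied by $|1+sw|^2$, the left side of (8) becomes

$$\Delta=|sw|^2+c|w|^2+2w_2+2(2r-1-q)w_1-q,\qquad c=4(1-\varepsilon)r^2-1-q .$$

Let $P(w_1,w_2)$ be the polynomial obtained by replacing $|sw|^2$ with $w_2^2$ and $|w|^2$ with $w_1^2$. The relation $(r-1)(1+q)=\varepsilon rq$ from (4) gives $(1-c)w_0=2r-2-q$. On the line $w_1+w_2=w_0$, the affine part of $P$ thus equals

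$$(2r-2-q)(w_1-w_2)=(1-c)(w_1^2-w_2^2).$$

Hence $P=w_1^2+cw_2^2$ on that line.

If $\beta=1$, then $w\equiv w_0$. Whatever the sign of $c$, we get $\Delta=\omega^2w_0^2+P(w_0,0)=(1+\omega^2)w_0^2>0$.

If $\varepsilon\le3/4$, put $\delta=1-\varepsilon$. Then $r=(1+q)/(1+\delta q)\le1/\delta$, so $\delta q<2$ and

$$c=\frac{(1+q)\,[\,4\delta-1+\delta q(2-\delta q)\,]}{(1+\delta q)^2}\ge0 .$$

Thus $\Delta\ge P$, and $P$ is convex. As $P$ is negative at the origin and nonnegative on the line, it is nonnegative wherever $w_1+w_2\ge w_0$. This proves (8).

*Step 2: the minimum.* By Step 1 the left side of (7) is convex, so it suffices to evaluate it at a critical point. It equals

$$\lambda\|x\|^2+\kappa R(x)+\|u\|^2/\varepsilon-\|\mathcal A(x,u)-\psi\|^2 .$$

Take $x_0=-h$ and $u_0=2(r-1)e^{-t}$. Then

$$1+\hat x_0+\hat u_0=\frac{s-1}{s+1}(1+2rM),\qquad\text{whence}\qquad \mathcal A(x_0,u_0)-\psi=-2re^{-t}.$$

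For $x\in C_c^\infty(0,\infty)$, the function $\hat x/k$ lies in the Hardy space $H^2$ of the right half-plane, because $N_b$ grows at most linearly. Pairing it with $\hat x_0/k=-2r/(1+s)$ gives $-2r\hat x(1)$. Also $\hat\psi(1)=p$. Half the derivative at $(x_0,u_0)$ in the direction $(x,u)$ is therefore

$$-2r(1-p)\hat x(1)+\frac{2(r-1)}\varepsilon\hat u(1)+2r\big[(1-p)\hat x(1)-p\,\hat u(1)\big].$$

This vanishes since $r-1=\varepsilon rp$. By density, $(x_0,u_0)$ is critical. The value there is $2r^2(1-p)+2\varepsilon r^2p^2-2r^2=-2rp$. *Q.E.D.*

We can now define the portfolio. Let $\zeta(t)=\theta^*\min(1,t,T-t)$ on $[0,T]$. For $\alpha\in(0,1]$ and a triple tuned for $\alpha\varepsilon$, set

$$\pi^*=\zeta+\alpha\tilde\pi,\qquad \tilde\pi(t)=\int_0^t\psi(t-t')\big[dY(t')+(\varepsilon\pi^*-\zeta)(t')dt'\big]. \tag{9}$$

This linear Volterra equation has a bounded kernel, so it defines a unique rule. For $\alpha=1$ the solution is the moving average

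$$\pi^*(t)=\zeta(t)+\int_0^tK(t-t')\big[dY(t')-(1-\varepsilon)\zeta(t')dt'\big],\qquad \hat K(zs)=\frac{2rM(s)}{1+2(1-\varepsilon)rM(s)}. \tag{10}$$

If $\varepsilon<1$, then $\hat K$ is Stieltjes and $K$ is a positive mixture of exponentials. If $\beta=1$, then

$$K(t)=2rz\,e^{-\nu t},\qquad \nu=z\big(\sqrt b+2(1-\varepsilon)r\big). \tag{11}$$

**Proposition 3.1** *Assume $\beta=1$ or $\alpha\varepsilon\le3/4$. Then the rule (9) satisfies*

$$\inf_{\theta\in\Theta_T}J_\varepsilon(\pi^*,\theta)\ge\big(\tfrac12|\theta^*|^2+\alpha m\,g_{\alpha\varepsilon}\big)T-o(T).$$

*If $\theta^*=0$, this holds for every $T$ without the error term.*

*Proof:* Fix a scenario. For $\varepsilon>0$ let $E_n=\{|\Lambda_T|+\|\pi^*\|\le n\}$, and let $\tilde{\mathbb P}$ have density proportional to $e^{-\varepsilon\Lambda_T}\mathbf 1_{E_n}$. Then

$$-\varepsilon^{-1}\log\mathbb E[e^{-\varepsilon\Lambda_T}\mathbf 1_{E_n}]=\tilde{\mathbb E}\Lambda_T+\varepsilon^{-1}H(\tilde{\mathbb P}|\mathbb P).$$

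Girsanov's theorem provides $v$ such that $B=W-\int v\,dt$ is a $\tilde{\mathbb P}$-Brownian motion. Apply the entropy inequality $\tilde{\mathbb E}\log G\le H(\tilde{\mathbb P}|\mathbb P)+\log\mathbb EG$ to $G=\mathcal E(\int v\mathbf 1_{|v|\le j}\cdot dW)_T$, and let $j\to\infty$. This gives $\frac12\tilde{\mathbb E}\|v\|^2\le H(\tilde{\mathbb P}|\mathbb P)$. So, for any $\varepsilon\ge0$, it is enough to bound the expectation in (2) from below, uniformly in $n$.

Put $x=\theta-\zeta$. By (2) and (9), on $[0,T]$,

$$\tilde\pi=\psi*(x+u)+\Xi,\qquad \Xi=\int_0^T\psi(\cdot-t)\,dB(t).$$

Use this formula to extend $\tilde\pi$ to $\mathbb R_+$.

Fix a coordinate $i$. The pair $(x_i,u_i)$ is a square-integrable random element of $\mathcal H\times L^2(\mathbb R_+)$. Write its projection onto the first Wiener chaos of $B_i$ as $\int_0^T\mathbf f_t\,dB_i(t)$, with $\mathbf f_t$ deterministic. Since $(x_i,u_i)$ is adapted, $\mathbf f_t$ is supported in $[t,\infty)$ for almost every $t$.

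The remainder is uncorrelated with every Wiener integral of $B_i$, and $\Phi\ge0$. Hence, by (7) translated to time $t$,

$$\tilde{\mathbb E}\big[\Phi(x_i,u_i)+2\langle\mathcal A(x_i,u_i),\Xi_i\rangle-\|\Xi_i\|^2\big]\ge\int_0^T\!\big[\Phi(\mathbf f_t)+2\langle\mathcal A\mathbf f_t,\psi(\cdot-t)\rangle-\|\psi\|^2\big]dt\ge-2zrpT .$$

Summing over $i$ gives

$$\tilde{\mathbb E}\|x-\tilde\pi\|^2\le\tilde{\mathbb E}\Big[\lambda\|x\|^2+\kappa R(x)+\frac{\|u\|^2}{\alpha\varepsilon}\Big]+2mzrpT .$$

By convexity, $\|\theta-\pi^*\|^2\le(1-\alpha)\|x\|^2+\alpha\|x-\tilde\pi\|^2$. With $\lambda'=1-\alpha(1-\lambda)<1$, the expectation in (2) is thus at least

$$\tfrac12\tilde{\mathbb E}\big[\|\theta\|^2-\lambda'\|x\|^2-\alpha\kappa R(x)\big]-\alpha mzrpT. \tag{12}$$

Let $\rho^2=\|\theta\|^2-|\theta^*|^2T$, so that $\rho^2\ge ma^2T$. By (1), $\|\theta-\theta^*\mathbf 1_{[0,T]}\|\le\rho$, and hence $\|x\|\le\rho+|\theta^*|$. Since $\lambda'<1$,

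$$\|\theta\|^2-\lambda'\|x\|^2\ge|\theta^*|^2T+(1-\lambda')ma^2T-O(\sqrt T).$$

Also $R(\zeta)=O(T^{1-\beta})$, so $R(x)\le mL^2T+o(T)$. Both errors are deterministic, and both vanish if $\theta^*=0$. Insert these bounds in (12) and use (6). *Q.E.D.*

For the converse, let $V_\varepsilon(T)$ be the supremum of $\inf_{\theta\in\Theta_T}J_\varepsilon(\pi,\theta)$ over rules whose process $\Lambda$ is bounded below by a constant.

**Proposition 3.2** *Let $\varepsilon\ge0$ and $z>0$. Let $h\in\mathcal H$ be any function with $\|h\|\le a$, $R(h)\le L^2$ and $r:=\hat h(z)>0$. If $\varepsilon=0$, assume $r=1$. Then*

$$\limsup_{T\to\infty}\frac{V_\varepsilon(T)}T\le\frac{|\theta^*|^2}2+m\Big(\frac{a^2}2-zr^2+\frac{z(r-1)^2}\varepsilon\Big).$$

*Proof:* *Step 1: elementary rules.* Suppose $\Lambda\ge-C$. Choose bounded rules $\pi^n$, piecewise constant on deterministic grids, with $\|\pi^n-\pi\|\to0$ in $\mathbb Q$-probability. Then $\Lambda^n\to\Lambda$ uniformly in probability. This remains true if $\pi^n$ is set to zero once $\Lambda^n$ hits $-C-1$.

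For $\varepsilon>0$, $e^{-\varepsilon\Lambda^n_T}$ is now bounded and converges in $L^2(\mathbb Q)$. For $\varepsilon=0$, $\Lambda_T^n$ converges in $L^2(\mathbb Q)$, being bounded below with $\mathbb E_{\mathbb Q}e^{\Lambda^n_T}\le1$. By Lemma 2.1 the expectations converge uniformly on $\Theta_T$.

We may therefore assume that $\pi$ has this elementary form. The equation $Y+\varepsilon\int\pi(Y)dt=Y'$ can then be solved step by step, uniquely and nonanticipatively, for every continuous $Y'$. No error term below depends on $\pi$.

*Step 2: a partly hidden Gaussian drift.* Fix $\delta\in(0,1/2)$. By density, and after multiplication by a constant close to one, we may replace $h$ by a function in $C_c^\infty(0,\infty)$ with the same $r$ and

$$(1-\delta)\|h\|^2<a^2,\qquad(1-\delta)R(h)<L_1^2\quad\text{for some }L_1<L .$$

Choose $\ell>0$ such that $h=0$ on $[0,2\ell]$.

Under a measure $\tilde{\mathbb P}$, let $B$ be a two-sided $m$-dimensional Brownian motion and $B'$ an independent one. Let $\mathcal F_t$ be generated by their increments before $t$. Define

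$$U(t)=-\int_{-\infty}^th(t-t')dB(t'),\qquad \xi(t)=-2z\int_{-\infty}^te^{-z(t-t')}dB(t'),\qquad dI=dB+\xi\,dt .$$

Then $\tilde{\mathbb E}|\xi(t)|^2=2zm$. The transfer function from $dB$ to $dI$ is $(s-z)/(s+z)$. It has modulus one on the imaginary axis, so $I$ is a Brownian motion in its own filtration.

The transfer function of $U-r\xi$ vanishes at $z$. It is therefore $(s-z)/(s+z)$ times a function in $H^2$. Thus $U-r\xi$ is adapted to the past increments of $I$.

*Step 3: enforcing the constraints.* Let $\chi_0=0$. For $j\ge1$ let $\chi_j$ be the continuous function equal to one on $[\ell,j\ell]$, zero outside $[0,(j+1)\ell]$, and linear in between. Let $\bar j$ be the largest $j$ with $(j+1)\ell\le(1-\delta)T$. Call $j$ *good* if

$$\|\chi_jU\|\le a\sqrt{mT},\qquad R(\chi_jU)^{1/2}\le L_1\sqrt{mT},\qquad\Big|\int\chi_jU\,dt\Big|\le T^{3/4}. \tag{13}$$

Let $j^*$ be the largest $j\le\bar j$ such that $0,\dots,j$ are all good. Since $U$ is known $2\ell$ time units in advance, whether $j+1$ is good is known at time $j\ell$. Hence $\tau=\ell\max(j^*,1)$ is a stopping time, and $f=\chi_{j^*}U$ is adapted.

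We claim that $\tilde{\mathbb P}(j^*=\bar j)\to1$. For $j\le\bar j$, the root mean squares of the three quantities in (13) are at most

$$\sqrt m\,\|\chi_j\|\,\|h\|,\qquad\sqrt m\big(\|\chi_j\|R(h)^{1/2}+\|h\|R(\chi_j)^{1/2}\big),\qquad\sqrt m\,\|\chi_j\|\,\|h\|_{L^1}.$$

For the middle bound, the expected spectrum of $\chi_jU$ is the convolution of the spectra of $\chi_j$ and $U$; apply $|\omega+\omega'|^\beta\le|\omega|^\beta+|\omega'|^\beta$ and Minkowski's inequality. Now $\|\chi_j\|^2\le(1-\delta)T$ and $R(\chi_j)=O(T^{1-\beta})$. So the means lie below the thresholds by margins of order $\sqrt T$, $\sqrt T$ and $T^{3/4}$.

A Cameron–Martin shift of $B$ of norm one changes the three quantities by $O(1)$, $O(1)$ and $O(\sqrt T)$, because $h,h'$ are integrable and $\chi_j,\chi_j'$ are uniformly bounded. By Gaussian concentration, each $j$ fails with probability at most $3e^{-c'\sqrt T}$ for some $c'>0$. A union bound proves the claim.

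Choose $\varphi_0\in C_c^\infty(0,1)$ and nonzero $\varphi_1,\varphi_2\in C_c^\infty(1-\delta,1)$ with

$$\int\varphi_0=\int\varphi_1=1,\qquad\int\varphi_2=0,\qquad\int_0^1(\varphi_0-1)^2\le\delta.$$

For a fixed unit vector $\mathbf e$, set

$$\theta(t)=f(t)+\theta^*\varphi_0(t/T)+c_1\varphi_1(t/T)+c_2\varphi_2(t/T)\mathbf e .$$

Here $c_1=-T^{-1}\int f\,dt$, and $c_2\ge0$ is the least number for which Assumption 2.1(ii) holds. Both are known at time $(1-\delta)T$, so $\theta$ is adapted. Its time average is $\theta^*$.

Uniformly over paths, $c_1=O(T^{-1/4})$ and $c_2=O(1)$. Hence $R(\theta-f)=O(T^{1-2\beta})$. For large $T$, all of Assumption 2.1 therefore holds on every path. If $c_2>0$, there is equality in (ii). If $c_2=0$, we use $\|f+\theta^*\mathbf 1_{[0,T]}\|^2\le(|\theta^*|^2+ma^2)T+2|\theta^*|T^{3/4}$. In both cases

$$\|\theta\|^2\le\big(|\theta^*|^2+ma^2+C_0\sqrt\delta\big)T+o(T), \tag{14}$$

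where $C_0$ does not depend on $\delta$.

*Step 4: the scenario.* Let $\tilde B$ have the increments of $B'$ on $[0,\ell]$ and those of $B$ afterwards. Put $u=(1-r)\xi\mathbf 1_{(\ell,\tau]}$, and define $Y$ by

$$dY+\varepsilon\pi(Y)dt=(\theta+u)dt+d\tilde B .$$

Let $v=u-\varepsilon\pi$ and $d\mathbb P=\mathcal E(-\int v\cdot d\tilde B)_T\,d\tilde{\mathbb P}$. This is a probability measure, by Novikov's criterion on short intervals, since $\pi$ is bounded and $\xi$ is stationary Gaussian.

Under $\mathbb P$, $W=\tilde B+\int v\,dt$ is a Brownian motion and $dY=\theta\,dt+dW$. We have obtained a scenario in $\Theta_T$. Jensen's inequality and (2) give

$$J_\varepsilon(\pi,\theta)\le\tfrac12\tilde{\mathbb E}\big[\|\theta\|^2-\|\theta-\pi\|^2\big]+\frac{mz(r-1)^2}\varepsilon T. \tag{15}$$

*Step 5: no rule can track $\xi$.* Let $\bar\theta(t)=\theta^*\varphi_0(t/T)+U(t)-r\xi(t)$. On $(\ell,\tau]$ we have

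$$\theta=\bar\theta+r\xi,\qquad dY+\varepsilon\pi(Y)dt=\bar\theta\,dt+dI .$$

Solve the last equation on all of $(\ell,T]$, starting from $Y|_{[0,\ell]}$, and let $D=\pi-\bar\theta$ along that solution. Then $\theta-\pi=r\xi-D$ on $(\ell,\tau]$. By Step 2, $D$ is adapted to the filtration $(\mathcal G_t)_{t\ge\ell}$ generated by $Y|_{[0,\ell]}$ and the past increments of $I$.

Let $d\mathbb P^\circ=\mathcal E(-\int\theta\cdot dB')_\ell\,d\tilde{\mathbb P}$. Since $\theta$ is a function of $B$, under $\mathbb P^\circ$ the law of $B$ is unchanged and $Y|_{[0,\ell]}$ is independent of $B$. Hence $I$ is a $(\mathbb P^\circ,\mathcal G)$-Brownian motion. Thus $G=\mathcal E(r^{-1}\int_\ell^\cdot D\cdot dI)$ is a positive local martingale. It satisfies $\mathbb P^\circ(\sup G\ge y)\le1/y$, and so $\mathbb E^\circ\sup G^{1/2}\le2$.

The entropy inequality now yields

$$\tfrac12\tilde{\mathbb E}\log G_\tau\le\log2+H(\tilde{\mathbb P}|\mathbb P^\circ)=\log2+\tfrac12\tilde{\mathbb E}\int_0^\ell|\theta|^2dt=O(1).$$

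The integral defining $G$ is the same in the larger filtration $(\mathcal F_t)$, where $dI=dB+\xi\,dt$. Therefore

$$\tilde{\mathbb E}\log G_\tau=\tilde{\mathbb E}\int_\ell^\tau\Big(\frac{D\cdot\xi}r-\frac{|D|^2}{2r^2}\Big)dt=\frac1{2r^2}\tilde{\mathbb E}\int_\ell^\tau\big(r^2|\xi|^2-|\theta-\pi|^2\big)dt .$$

Since $\tilde{\mathbb P}(j^*=\bar j)\to1$ and $\xi$ has bounded fourth moments, it follows that

$$\tilde{\mathbb E}\|\theta-\pi\|^2\ge2mzr^2(1-\delta)T-o(T).$$

Combine this with (14) and (15). Let $T\to\infty$ and then $\delta\to0$. *Q.E.D.*

The two propositions together give the solution of the utility problem.

**Theorem 3.1** *Let $\gamma\ge1$ and $\varepsilon=1-1/\gamma$.*

(i) *Suppose $L<L_c$, and either $\beta=1$ or $\gamma\le4$. Then*

$$\lim_{T\to\infty}\frac\gamma T\log\mathrm{CE}_T=\frac{|\theta^*|^2}2+m\,g_\varepsilon,$$

*where $g_\varepsilon>0$ is given by (5) for any tuned triple. The moving average (10) attains this rate. If $\theta^*=0$, it guarantees a certainty equivalent of at least $e^{mg_\varepsilon T/\gamma}$ at every horizon.*

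(ii) *Suppose $L<L_c$, $\beta<1$ and $\gamma>4$. Then every limit point of $\frac\gamma T\log\mathrm{CE}_T-\frac12|\theta^*|^2$ lies in $\big[\frac3{4\varepsilon}mg_{3/4},\,mg_{3/4}\big]$, and is in particular positive.*

(iii) *Suppose $L\ge L_c$. Then $\frac\gamma T\log\mathrm{CE}_T\to\frac12|\theta^*|^2$, and the constant rule $\theta^*$ attains this rate.*

*Proof:* If $X$ is a positive wealth process, so is $(1+X)/2$. It is bounded away from zero, and its certainty equivalent is at least half that of $X$. Hence

$$\gamma\log\mathrm{CE}_T\le V_\varepsilon(T)+\gamma\log2 .$$

For (i), apply Lemma 3.1, Proposition 3.1 with $\alpha=1$, and Proposition 3.2. The bounds agree, which also shows that $g_\varepsilon$ does not depend on the tuned triple.

For (ii), use a triple tuned for $3/4$ and take $\alpha=3/(4\varepsilon)$. The bound in Proposition 3.2 is nonincreasing in $\varepsilon$, so it is at most $\frac12|\theta^*|^2+mg_{3/4}$.

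For (iii), take $z=a^2/2$ and $h(t)=2ze^{-zt}$. Then $r=1$, $\|h\|=a$ and $R(h)=2z^{1+2\beta}/\cos\pi\beta=L_c^2$. Proposition 3.2 gives the upper bound. For $\pi=\theta^*$, (1) gives $\Lambda_T\ge\theta^*\cdot W(T)+\frac{1+\varepsilon}2|\theta^*|^2T$. Hence $J_\varepsilon\ge\frac12|\theta^*|^2T$ for every $\varepsilon\ge0$. *Q.E.D.*

**Remark 3.1** For $\beta=\gamma=1$ we have $r=1$. Formulas (3)–(5) give $z=a^2/2-g_0$ and $\eta=2g_0/a^2$, so

$$L^2g_0=a^2\Big(\frac{a^2}2-g_0\Big)^3,\qquad K(t)=2z\,e^{-z(1+1/\eta)t}.$$

Thus $g_0\to a^2/2$ as $L\to0$, and $g_0\sim a^8/(8L^2)$ as $L\to\infty$. The rate is positive even when $\mathcal K=\mathbb R^m$, so that nothing is known about the direction of the drift.

**Remark 3.2** The threshold $L_c$ is due to the dependence of $\theta$ on $W$. Take $\theta^*=0$ and $\gamma=1$, and admit only scenarios with $\theta$ independent of $W$. Use the moving average with kernel $\alpha\nu e^{-\nu t}$, where $0<\alpha\le1$. Since $\nu^2/(\nu^2+\omega^2)\ge1-|\omega/\nu|^{2\beta}$, Plancherel's theorem gives

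$$\mathbb E\log X(T)\ge mT\big[(\alpha-\alpha^2/2)(a^2-L^2\nu^{-2\beta})-\alpha^2\nu/4\big].$$

For any $\beta$ and $L$, this is positive if $\nu$ is large and then $\alpha$ is small.

**Remark 3.3** Theorem 3.1 remains true if $\theta$ must be adapted to $W$, as in [6]. In Step 4, treat the increments of $B$ before $\ell$ as a seed drawn at time zero. The seed is independent of $W$ under $\mathbb P$.

Given the seed, $B$ can be recovered from $W$ interval by interval. Indeed, its past at time $j\ell$ determines $\theta$ on $[j\ell,(j+1)\ell]$. Then $W$ determines $Y$ and $\pi$ there, and $B$ solves a linear equation. Almost every value of the seed thus gives a $W$-adapted scenario in $\Theta_T$. For some such value, the expected utility is no larger than its average over seeds.

## 4 Mean–Variance Model under Ambiguity

### 4.1 Model Formulation

Following [6], we measure mean–variance performance by the worst Sharpe ratio of terminal wealth. A rule $\phi$ now specifies the amounts $(\sigma^\top)^{-1}\phi$ invested, and the discounted gain is $y=\int\phi\cdot dY$.

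Call $\phi$ *admissible* if $y$ is a $\mathbb Q$-supermartingale and $y(T)$ has positive mean and finite variance in every scenario of $\Theta_T$. The first condition excludes doubling strategies. Set

$$\mathrm{SR}_T=\sup_{\phi\text{ admissible}}\ \inf_{\theta\in\Theta_T}\frac{\mathbb E\,y(T)}{\mathrm{Std}(y(T))},$$

with $\mathrm{SR}_T=0$ if no rule is admissible.

This problem corresponds to $\varepsilon=2$, for which $e^{-\Lambda}=\mathcal E(-\int\pi\cdot dY)$.

**Proposition 4.1** (i) *Let $\pi$ be a rule such that $e^{-\Lambda}$ is a $\mathbb Q$-martingale and $\underline J:=\inf_\theta J_2(\pi,\theta)>0$. For any $y_0>0$, the feedback portfolio $\phi=(y_0-y)\pi$ is admissible, and its worst Sharpe ratio is at least $(e^{2\underline J}-1)^{1/2}$.*

(ii) $\log(1+\mathrm{SR}_T^2)\le2V_2(T)+\log16$.

*Proof:* (i) We have $y=y_0(1-e^{-\Lambda})$. So $\mathbb E(1-y(T)/y_0)^2\le e^{-2\underline J}<1$ in every scenario, which gives admissibility. A random variable $y$ with Sharpe ratio $\varsigma$ satisfies $\min_c\mathbb E(1-cy)^2=1/(1+\varsigma^2)$. The bound follows.

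(ii) Since $V_2(T)\ge0$, we may assume $\mathrm{SR}_T>0$. Let $\phi$ be admissible with worst Sharpe ratio at least $\varsigma>0$, and put $\vartheta=\varsigma^2/(1+\varsigma^2)$. We first find one scaling of $y(T)$ that works in all scenarios.

A mixture of two scenarios in $\Theta_T$, chosen by a coin at time zero, is again in $\Theta_T$. So the set of pairs $(m_1,m_2)=(\mathbb Ey(T),\mathbb Ey(T)^2)$ is convex. It is disjoint from the open convex set $\{\vartheta m_2>m_1^2\}$. It therefore lies below a tangent to the parabola: for some $m_0$,

$$\vartheta m_2\le2m_0m_1-m_0^2\quad\text{in every scenario.}$$

Since $m_1,m_2>0$, we have $m_0>0$. The variable $Z=1-\vartheta y(T)/m_0$ then satisfies $\mathbb EZ^2\le1-\vartheta$ in every scenario, and $\mathbb E_{\mathbb Q}Z\ge1$.

Choose $n$ with $\mathbb E_{\mathbb Q}(Z^+\wedge n)\ge1/2$. Let $Z'$ be $(Z^+\wedge n)+\sqrt{1-\vartheta}$ divided by its $\mathbb Q$-mean. Then $\mathbb EZ'^2\le16(1-\vartheta)$ in every scenario. By martingale representation, $\mathbb E_{\mathbb Q}[Z'|\mathcal F_t^Y]=e^{-\Lambda_t}$ for a rule with bounded $\Lambda$. Thus $2V_2(T)\ge\log(1+\varsigma^2)-\log16$. *Q.E.D.*

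### 4.2 Efficient Robust Portfolios

For $\beta=1$ the tuning reduces to one algebraic equation.

**Lemma 4.1** *Let $\beta=1$. The equation*

$$\frac{(2+r^{-1}+r^{-2})^3}{16(r+1)^2(r-1)}=\frac{L^2}{a^6} \tag{16}$$

*has a unique root $r>1$. Together with*

$$\sqrt b=\frac{2r^2+r+1}{r-1},\qquad z=\frac{a^2(2r^2+r+1)}{4r^3(r+1)},$$

*it forms a triple tuned for $\varepsilon=2$, and*

$$2g_2=a^2\,\frac{(r-1)(2r^3+r^2-1)}{4r^3(r+1)}.$$

*Proof:* The left side of (16) decreases strictly from $\infty$ to $0$. By (3), $\eta=\frac{r-1}{2r(r+1)}$, so $p=\frac{r-1}{2r}$ and $r(1-2p)=1$. Again by (3), the formula for $z$ says $zA_0=a^2$, and (16) says $A_1/A_0^3=L^2/a^6$. This is (4). Finally, (5) gives $2g_2=a^2-z(r^2+2r-1)$, which is the stated expression. *Q.E.D.*

This leads to the second main result.

**Theorem 4.1** (i) *Let $\beta=1$, and take $r,z$ from Lemma 4.1. Then*

$$\lim_{T\to\infty}\frac1T\log(1+\mathrm{SR}_T^2)=|\theta^*|^2+ma^2\,\frac{(r-1)(2r^3+r^2-1)}{4r^3(r+1)}. \tag{17}$$

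*For any $y_0>0$, this rate is attained by $\phi^*=(y_0-y)\pi^*$, where*

$$\pi^*(t)=\zeta(t)+2rz\int_0^te^{-\nu(t-t')}\big[dY(t')+\zeta(t')dt'\big],\qquad\nu=z\,\frac{3r+1}{r-1}.$$

(ii) *If $\beta<1$ and $L<L_c$, every limit point of $\frac1T\log(1+\mathrm{SR}_T^2)-|\theta^*|^2$ lies in $\big[\frac34mg_{3/4},\,2mg_{3/4}\big]$, and is in particular positive.*

(iii) *If $L\ge L_c$, then $\frac1T\log(1+\mathrm{SR}_T^2)\to|\theta^*|^2$.*

*Proof:* Under $\mathbb Q$, each rule (9) is a Gaussian process with bounded mean and variance on $[0,T]$. Novikov's criterion on short intervals shows that $e^{-\Lambda}$ is a $\mathbb Q$-martingale. Proposition 4.1 therefore transfers Propositions 3.1 and 3.2, with $\varepsilon=2$, to the Sharpe ratio.

For (i), use the triple of Lemma 4.1 with $\alpha=1$. The portfolio is given by (10) and (11). For (ii), use a triple tuned for $3/4$ with $\alpha=3/8$. For (iii), use the kernel and the constant rule from the proof of Theorem 3.1(iii). The lower bound there is trivial if $\theta^*=0$. *Q.E.D.*

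**Remark 4.1** In [6] the efficient portfolio is $(y_0-y)\theta^*$, and $1+\mathrm{SR}_T^2=e^{|\theta^*|^2T}$. Theorem 4.1(i) keeps this feedback form and corrects $\theta^*$ by a moving average.

**Remark 4.2** The fraction in (17) is always below $1/2$, and tends to $1/2$ as $L\to0$. An investor who knew a deterministic drift satisfying Assumption 2.1(ii) with equality would have $1$ in its place. So, however persistent the drift, learning recovers at most half of the additional exponent. Power utility behaves differently: for $\beta=1$ and $\varepsilon<1$, (3)–(5) give $g_\varepsilon\to a^2/2$ as $L\to0$, which is the full gain.

## 5 Concluding Remarks

For a hidden drift that may react to the noise, pathwise bounds on size and roughness are enough to make trend following robustly profitable, exactly when $L<L_c$. This threshold is the same for all risk aversions $\gamma\ge1$ and for the Sharpe ratio. In the cases where we found the exact rate, no nonlinear use of the price history improves on a moving average.

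Our optimality statements concern exponential rates, and we have not identified saddle points at a finite horizon. For $\beta<1$ and $L<L_c$, the gain is determined only within a factor $4/3$ when $\gamma>4$, and within a factor $8/3$ for the Sharpe ratio. Our proof of inequality (8) does not cover those cases. The ranges $\gamma<1$ and $\beta>1$ are not treated here.
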